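# Packing equal balls at positive density from any starting point by second-order subspace minimization and radius continuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Equal balls are often packed in a box by applying a local method to a penalty for their overlaps. We prove a global guarantee for a smooth version of this practice. The overlaps are raised to a power greater than two, and the diameter used in the penalty is reduced slowly from $2D$. Each penalized problem is solved by an arbitrary descent method, until the gradient is small and no single ball has a direction of appreciable negative curvature. For $q$ balls in a box $\Omega\subset\mathbb R^d$ with sides at least $6D$, this process finds an exact packing of diameter $D$ from every starting point, provided that $D\le c\,(|\Omega|/q)^{1/d}$. For fixed $d$, this is a constant fraction of the largest possible diameter. The constant $c>0$ is very small, but it depends only on $d$ and the power, and it is absolute when the power is $d+1$. For fixed $d$ and power, a trust-region method on two-dimensional subspaces carries out the process in polynomially many iterations. With Lanczos subspaces started at the gradient, the diameter that can be guaranteed from every starting point in the unit cube is at most $1/q$.

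**Keywords:** Disk packing problem, negative curvature, subspace minimization, trust-region strategies, continuation, optimal transport.

## 1 Introduction

We consider the problem of placing $q$ balls of diameter $D$ in the box $\Omega=\prod_{l=1}^d[-L_l/2,L_l/2]$, where $d\ge2$. We say that $p=(p_1,\dots,p_q)$ is a *$D$-packing* if

$$\|p_i-p_j\|\ge D\quad(i\ne j),\qquad |p_{il}|\le (L_l-D)/2\quad(\text{all } i,l). \tag{1}$$

Norms without a subscript are Euclidean, and $a_+=\max\{a,0\}$. For a trial diameter $\rho$, the $\rho$-packings are the zeros of

$$f_\rho(p)=\frac12\sum_{i<j}s_{ij}^{m+1}+\sum_{i,l}w_{il}^{m+1}, \tag{2}$$

where

$$s_{ij}=\Big(1-\frac{\|p_i-p_j\|^2}{\rho^2}\Big)_+,\qquad w_{il}=\frac1\rho\Big(|p_{il}|-\frac{L_l-\rho}{2}\Big)_+ .$$

Local minimization of such penalties, usually with $m=1$, is a successful packing heuristic; see, e.g., [2, 12]. It is the main application in the work of Brás, Martínez and Raydan [4], who minimize separable cubic models on small Lanczos subspaces. Their aim is to use negative curvature and cubic terms to avoid stationary points that are far from being global solutions. Their theory gives stationarity and nonnegative curvature along the subspaces, while their evidence on global quality is numerical. Other local packing methods are likewise designed to reach stationary or jammed configurations; see, e.g., [15, 16].

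It is not clear that local information should give any global guarantee. Packings of equal disks in which no single disk can move exist at arbitrarily low density [3, 8]. With unequal radii, mechanically stable packings of vanishing density have also been constructed [7]. The density at which descent methods get stuck has been studied through simulation and mean-field theory; see, e.g., [5, 10]. We are not aware of an earlier proof that local minimization of a short-range overlap penalty succeeds, from every starting point, at a density independent of $q$.

In this work we give such a proof for every $m>1$, when $\rho$ is decreased slowly toward $D$ and the sides of the box are at least $6D$. Slow decompression is a standard device in simulations [5]. The only second-order information required is contained in the $d\times d$ diagonal blocks of the Hessian. The density that we guarantee is so low that a packing could be written down directly. The content of the result is that no starting point, and no choice of descent steps, can trap the local method.

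The argument has a mechanical reading. Compression produces negative curvature, as is well known [17], so a compressed ball is stable only if it is pressed from all directions. An optimal transport argument shows that forces of this kind cannot be concentrated on a sparse set of balls. That step is a discrete form of Serre's compensated integrability [13, 14], from which we take the idea of testing equilibrium against a transport map. It follows that a small penalty responds very strongly to a reduction of $\rho$, and that it becomes negligible before $\rho$ has decreased much.

Section 2 contains the continuation algorithm and its global convergence. In Section 3 we implement it with separable cubic models on subspaces and bound its cost. Section 4 gives examples that delimit the results, and Section 5 collects final remarks.

## 2 Main algorithm and global convergence

Throughout this section $m>1$, and $\Lambda$ is any number such that

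$$\Lambda\ge\max\{m/d,\ d/(m-1)\}. \tag{3}$$

Necessarily $\Lambda>1$. The constants $C_0,C_1,C_2,c_1,c$ below depend only on $\Lambda$. If $m=d$, which is the cubic penalty in the plane, we may take $\Lambda=2$ in every dimension.

We assume that $L_l\ge6D$ for all $l$, and we use only diameters $\rho\in[D,2D]$. For a given $\rho$ we write

$$x_i=\frac{p_i}{\rho},\qquad z_{ij}=x_j-x_i,\qquad b_l=\frac{L_l-\rho}{2\rho}\ge1 .$$

Thus $s_{ij}=(1-\|z_{ij}\|^2)_+$ and $w_{il}=(|x_{il}|-b_l)_+$. Let $V$ be the volume of $K=\prod_l[-b_l,b_l]$, let $B=\max_l b_l$, and let $\overline V=|\Omega|/D^d$. Then $V$ increases when $\rho$ decreases, and

$$4B\le V,\qquad 3^{-d}\,\overline V\le V\le\overline V. \tag{4}$$

The function $\varphi(x)=f_\rho(\rho x)/(m+1)$ is twice continuously differentiable. Define the *load* of ball $i$ and the total load by

$$t_i=\sum_{j\ne i}s_{ij}^m,\qquad T=\sum_i t_i .$$

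Let $e_1,\dots,e_d$ be the canonical basis. The gradient of $\varphi$ with respect to $x_i$, and the corresponding diagonal block of its Hessian, are

$$g_i=\sum_{j\neq i}s_{ij}^m z_{ij}+\sum_l \operatorname{sign}(x_{il})\,w_{il}^m e_l, \tag{5}$$

$$H_i=2m\sum_{j\ne i}s_{ij}^{m-1}z_{ij}z_{ij}^T+m\sum_l w_{il}^{m-1}e_le_l^T-t_iI. \tag{6}$$

Given $\varepsilon\in(0,1/4]$, we say that $p$ is *$\varepsilon$-stable for $\rho$* if

$$\sum_{i,l}|g_{il}|\le\varepsilon\qquad\text{and}\qquad H_i\succeq-\varepsilon I\ \text{ for all } i. \tag{7}$$

Every second-order stationary point of $f_\rho$ is $\varepsilon$-stable for all such $\varepsilon$.

**Algorithm 2.1**

Let $\tau\in(0,1]$ and $\eta=(\tau/6)^m$. Choose

$$0<\varepsilon\le\frac{\eta}{8\overline V},\qquad 0<\Delta\le\frac{\eta}{4mq^2}, \tag{8}$$

and let $k_{\max}=\lfloor\tau/(4\Delta)\rfloor$. Take an arbitrary initial point $p^{-1}$. Set $\rho_0=(1+\tau)D$ and $k\leftarrow0$.

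Step 1: **compute** a point $p^k$ that is $\varepsilon$-stable for $\rho_k$ and satisfies $f_{\rho_k}(p^k)\le f_{\rho_k}(p^{k-1})$.

Step 2: **if** $p^k$ is a $D$-packing, **stop** with success. Otherwise, **if** $k=k_{\max}$, **stop** with failure.

Step 3: **define** $\rho_{k+1}=\sqrt{1-\Delta}\,\rho_k$, **update** $k\leftarrow k+1$, and go to Step 1.

For $k\le k_{\max}$ we have $(1-\Delta)^{k/2}\ge1-k\Delta\ge1-\tau/4$. Hence

$$(1+\tau/2)D\le\rho_k\le2D. \tag{9}$$

The first four lemmas lead to Theorem 2.1, which bounds the penalty in terms of the total load at any stable point. Lemma 2.5 shows that the total load is, in turn, the rate at which Step 3 reduces the penalty. Combining these facts, Theorem 2.2 proves success at any density if the initial penalty per unit volume is small. Theorem 2.3 proves success from any initial point if the density is small.

In Lemmas 2.1–2.4 and Theorem 2.1, $p$ is an $\varepsilon$-stable point for a fixed $\rho$, and

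$$P=T+4V\varepsilon .$$

We will use two consequences of (5). First,

$$w_{il}^m\le t_i+\varepsilon. \tag{10}$$

Second, for all $y_1,\dots,y_q\in\mathbb R^d$,

$$\sum_i g_i^Ty_i=-\sum_{i<j}s_{ij}^m\,z_{ij}^T(y_j-y_i)+\sum_{i,l}\operatorname{sign}(x_{il})\,w_{il}^m\,y_{il}. \tag{11}$$

Let $\nu_i$ be the number of indices $j$, including $i$, with $\|z_{ij}\|<1$. Let $\lambda_i\ge0$ be the smallest eigenvalue of the stress matrix

$$A_i=\sum_{j\ne i}s_{ij}^mz_{ij}z_{ij}^T+\sum_l w_{il}^me_le_l^T .$$

The first lemma says that a loaded ball is pressed in every direction. It is the only place where the curvature test is used.

**Lemma 2.1** *If $t_i\ge2\varepsilon$, then*

$$\lambda_i\ge\frac{t_i}{4m}\Big(\frac{t_i}{4m\nu_i}\Big)^{1/(m-1)} .$$

*Proof.* Let $v$ be a unit vector. By (6) and (7),

$$\sum_{j\ne i}s_{ij}^{m-1}(z_{ij}^Tv)^2+\sum_l w_{il}^{m-1}v_l^2\ \ge\ \frac{t_i-\varepsilon}{2m}\ \ge\ \frac{t_i}{4m}.$$

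The weights $(z_{ij}^Tv)^2$ with $s_{ij}>0$, together with the weights $v_l^2$, add up to at most $\nu_i$. By Hölder's inequality, the left-hand side is at most $(v^TA_iv)^{(m-1)/m}\nu_i^{1/m}$. Solving for $v^TA_iv$ gives the result. □

The numbers $\nu_i$ are not bounded, because balls may pile up. Define $N=4\cdot169^d(4/3)^m$, and call ball $i$ *crowded* if $\nu_i>N\max\{1,t_i\}$. The next lemma allows us to discard the crowded balls.

**Lemma 2.2** *The total load of the crowded balls is at most $\frac12\sum_{j:\,t_j\ge1}t_j$.*

*Proof.* Take a maximal subset of $\mathbb R^d$ with pairwise distances greater than $1/4$, and assign each $x_i$ to a nearest point of this set. This splits the balls into groups whose centers are within $1/2$ of each other. Call two groups neighbors if their assigned points are at most $3/2$ apart. Comparing volumes of balls of radii $1/8$ and $13/8$, we see that each group has at most $13^d$ neighbors, including itself.

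For each group $Q$, choose a neighbor $Q^*$ of largest cardinality. If $i\in Q$, then $\nu_i\le13^d|Q^*|$. If $i$ is also crowded, it follows that

$$|Q^*|>4\cdot13^d(4/3)^m\max\{1,t_i\}.$$

In that case every $j\in Q^*$ satisfies

$$t_j\ge(3/4)^m(|Q^*|-1)\ge2\cdot13^d\max\{1,t_i\}. \tag{12}$$

Now fix a group $Q'$. The groups $Q$ with $Q^*=Q'$ contain at most $13^d|Q'|$ balls altogether. By (12), the crowded ones among them have total load at most $\frac12\sum_{j\in Q'}t_j$. If there is at least one such ball, then $t_j\ge1$ for all $j\in Q'$. Summing over these groups $Q'$ completes the proof. □

The following lemma expresses the constraint that equilibrium imposes on the stresses. Its proof uses three known facts.

(a) Let distinct points $x_i\in\mathbb R^d$ and positive numbers $\mu_i$ with sum $V$ be given. There are numbers $h_i$ such that each cell $\{u\in K: x_i^Tu-h_i\ge x_j^Tu-h_j\text{ for all }j\}$ has volume $\mu_i$ [1].

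(b) If the uniform distribution on a convex body has mean $u$ and covariance $R^2$, with $R\succ0$, then the body contains $u+Rz$ for all $\|z\|\le1$ [9, Theorem 4.1].

(c) The volume of this body is at most $(2\pi e)^{d/2}\det R$, because the Gaussian has the largest entropy for a given covariance [6, Theorem 8.6.5].

**Lemma 2.3** *If $\mu_1,\dots,\mu_q$ are positive and add up to $V$, then*

$$\sum_i\lambda_i\,\mu_i^{1/d}\le 3P/d .$$

*Proof.* Apply (a) to the centers. If several centers coincide, add their volumes and let them share the resulting cell. Each ball $i$ then has a convex cell $K_i\subseteq K$ of volume at least $\mu_i$. Adding the inequalities that define two cells gives

$$z_{ij}^T(u'-u)\ge0\qquad\text{for all }u\in K_i,\ u'\in K_j .$$

Let $u_i$ and $R_i^2$ be the mean and covariance of $K_i$. If $s_{ij}>0$, then by (b) we may take $u=u_i+R_iz_{ij}$ and $u'=u_j-R_jz_{ij}$. Moreover, $u_i\pm R_ie_l\in K$. Therefore

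$$z_{ij}^T(u_j-u_i)\ge z_{ij}^T(R_i+R_j)z_{ij},\qquad b_l-|u_{il}|\ge e_l^TR_ie_l. \tag{13}$$

Take $y_i=x_i-u_i$ in (11). Use (13), together with $\|z_{ij}\|\le1$ when $s_{ij}>0$ and $|x_{il}|=b_l+w_{il}$ when $w_{il}>0$. We obtain

$$\sum_ig_i^Ty_i\ \ge\ \sum_i\operatorname{tr}(A_iR_i)-\frac T2+\sum_{i,l}w_{il}^{m+1}.$$

On the other hand, $|y_{il}|\le2B+w_{il}$. Since $|g_{il}|\le1$, we also have $|g_{il}|w_{il}\le|g_{il}|+w_{il}^{m+1}$. So, by (7),

$$\sum_ig_i^Ty_i\le(2B+1)\varepsilon+\sum_{i,l}w_{il}^{m+1}.$$

By (4), these two inequalities give $\sum_i\operatorname{tr}(A_iR_i)\le P/2$. Finally, by (c),

$$\operatorname{tr}(A_iR_i)\ge\lambda_i\operatorname{tr}R_i\ge\lambda_i\,d\,(\det R_i)^{1/d}\ge\frac{d\,\lambda_i\,\mu_i^{1/d}}{\sqrt{2\pi e}} .$$

The result follows because $\sqrt{2\pi e}<6$. □

Together, the three lemmas show that the heavily loaded balls carry only a small share of the load if they are sparse.

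**Lemma 2.4** *Let $2\varepsilon\le\theta\le1$, $J=\{i:t_i\ge\theta\}$ and $T_J=\sum_{i\in J}t_i$. Then*

$$T_J\le C_0\,\theta^{-1/(m-1)}\Big(\frac{|J|}{V}\Big)^{1/d}P,\qquad\text{where } C_0=48\Lambda\cdot6084^{\Lambda}.$$

*Proof.* We may assume that $J\neq\emptyset$. By Lemma 2.2, the balls of $J$ that are not crowded have total load at least $T_J/2$. Each of them satisfies $t_i/\nu_i\ge\theta/N$. By Lemma 2.1, it also satisfies

$$t_i\le4m\,(4mN/\theta)^{1/(m-1)}\lambda_i .$$

Apply Lemma 2.3 with volumes such that $\mu_i\ge V/(2|J|)$ for $i\in J$. This yields

$$T_J\le24\,\frac md\,\Big(\frac{4mN}{\theta}\Big)^{1/(m-1)}\Big(\frac{2|J|}{V}\Big)^{1/d}P.$$

Now $4mN\le676^d\,3^m$, and (3) implies $m/(m-1)\le2\Lambda$. Hence $(4mN)^{1/(m-1)}\le6084^\Lambda$, and the proof is complete. □

We can now prove the central inequality. What matters is that its exponent is strictly greater than one.

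**Theorem 2.1** *Let $m>1$, $L_l\ge6D$ for all $l$, and $\rho\in[D,2D]$. Let $\gamma=1/(4\Lambda d)$ and $C_1=1+3\cdot2^\Lambda C_0$. Every point $p$ that is $\varepsilon$-stable for $\rho$ satisfies*

$$\frac{f_\rho(p)}{V}\le C_1\Big(\frac PV\Big)^{1+\gamma}. \tag{14}$$

*If, in addition, $(q/V)^{1/d}\le1/(2C_0)$ and $4V\varepsilon\le q$, then $P\le4q$.*

*Proof.* Let $\sigma\in(0,1]$ satisfy $\sigma^m\ge4\varepsilon$. Put $\theta=\sigma^m/2$, and define $J$ as in Lemma 2.4. We first show that

$$f_\rho(p)\le\sigma P+3T_J. \tag{15}$$

If $i\notin J$, then $s_{ij}\le\sigma$ for all $j$. Since $s_{ij}\le1$ always, the first term of (2) is at most $(\sigma T+T_J)/4$.

For the second term we use (11) twice. First, let $y_i$ be the projection of $x_i$ onto $K$. The projection is 1-Lipschitz and $b_l\ge1$, so

$$\sum_{i,l}w_{il}^m\le T/2+B\varepsilon\le P/2 .$$

Next, let $y_{il}=\operatorname{sign}(x_{il})(w_{il}-\sigma)_+$. Again $y_i$ is a 1-Lipschitz function of $x_i$. By (10), $y_i\ne0$ implies $i\in J$. Therefore

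$$\sum_{i,l}(w_{il}^m-\varepsilon)(w_{il}-\sigma)_+\le T_J .$$

In each nonzero term we have $w_{il}^m-\varepsilon\ge w_{il}^m/2$. Consequently,

$$\sum_{i,l}w_{il}^{m+1}\le\sigma\sum_{i,l}w_{il}^m+\sum_{i,l}w_{il}^m(w_{il}-\sigma)_+\le\sigma P/2+2T_J,$$

and (15) follows.

If $P>V$, take $\sigma=1$. Then (15) gives $f_\rho(p)\le4P$, which implies (14).

If $P\le V$, take $\sigma=(P/V)^\gamma$. This is allowed, because $m\gamma\le1$ gives $\sigma^m\ge P/V\ge4\varepsilon$. By (3), the number $a=1/(m-1)+1/d$ satisfies $a\le\Lambda$ and $ma\le3\Lambda$. Since $|J|\le P/\theta$, Lemma 2.4 gives

$$T_J\le C_0\,\theta^{-a}(P/V)^{1/d}P\le2^\Lambda C_0\,\sigma^{-3\Lambda}\sigma^{4\Lambda}P\le2^\Lambda C_0\,\sigma P .$$

Substituting in (15) proves (14).

For the last assertion, apply Lemma 2.4 with $\theta=1$. It gives $T\le q+C_0(q/V)^{1/d}P\le q+P/2$. Hence $P\le2q+P/2$. □

We return to Algorithm 2.1. Let $V_k$, $T_k$ and $P_k$ be the values of $V$, $T$ and $P$ at $(p^k,\rho_k)$, and let $f_k=f_{\rho_k}(p^k)$. The next lemma measures the effect of one reduction of the diameter.

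**Lemma 2.5** *For fixed $p$, the quantity $\rho^{2m+2}f_\rho(p)$ is nondecreasing in $\rho$. Moreover, if Algorithm 2.1 does not stop at iteration $k$, then*

$$\rho_{k+1}^{2m+2}f_{k+1}\le\rho_k^{2m+2}\Big(f_k-\frac{(m+1)\Delta}{16}P_k\Big).$$

*Proof.* Both $\rho^2s_{ij}$ and $\rho^2w_{il}$ are nondecreasing in $\rho$, which proves the first claim.

By (9), $1-D/\rho_k\ge\tau/3$. Since $p^k$ violates (1), either some $s_{ij}\ge\tau/3$ or some $w_{il}\ge\tau/6$. In both cases, using (10), we get $T_k\ge\eta-\varepsilon\ge\eta/2$. By (4) and (8), it follows that

$$P_k\le2T_k\qquad\text{and}\qquad mq^2\Delta\le T_k/2. \tag{16}$$

Keep $p^k$ fixed and replace $\rho_k$ by $\rho_{k+1}$. Each quantity $\rho_k^2s_{ij}$ becomes $\rho_k^2(s_{ij}-\Delta)_+$. For $s\in[0,1]$,

$$s^{m+1}-(s-\Delta)_+^{m+1}=(m+1)\int_0^\Delta(s-u)_+^m\,du\ \ge\ (m+1)\Delta\,(s^m-m\Delta).$$

The wall terms do not increase. Summing over the pairs, we find that $\rho^{2m+2}f_\rho(p^k)$ decreases by at least

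$$\rho_k^{2m+2}\,\frac{(m+1)\Delta}{4}\,(T_k-mq^2\Delta).$$

The result follows from (16) and the descent condition of Step 1. □

The first convergence theorem makes no assumption on the density. Its hypothesis concerns only the average penalty, so individual balls may overlap completely at the start.

**Theorem 2.2** *Let $m>1$ and $L_l\ge6D$ for all $l$. Let $C_2=80\Lambda^2C_1$ and $c_1=1/(10C_2)$. Suppose that*

$$f_{\rho_0}(p^0)\le(c_1\tau)^{4\Lambda d+1}\,V_0, \tag{17}$$

*which holds, in particular, if $p^{-1}$ satisfies the same bound. Then Algorithm 2.1 stops with a $D$-packing.*

*Proof.* Suppose that the algorithm fails. Then $f_k>0$ for all $k\le k_{\max}$. Let $\kappa=\gamma/(1+\gamma)=1/(4\Lambda d+1)$, and define

$$\psi_k=\Big(\frac{\rho_k^{2m+2}f_k}{D^{2m+2}V_0}\Big)^\kappa>0 .$$

Since $\rho_k\ge D$ and $V_k\ge V_0$, we have $(f_k/V_k)^\kappa\le\psi_k$. So, by (14),

$$\frac{P_k}{f_k}\ge\frac1{C_1}\Big(\frac{f_k}{V_k}\Big)^{-\kappa}\ge\frac1{C_1\psi_k}.$$

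By (3), $\kappa(m+1)\ge1/(5\Lambda^2)$. Using Lemma 2.5 and the inequality $(1-u)^\kappa\le1-\kappa u$ on $[0,1]$, we obtain, for $k<k_{\max}$,

$$\psi_{k+1}\le\psi_k\Big(1-\frac{\kappa(m+1)\Delta}{16\,C_1\psi_k}\Big)\le\psi_k-\frac{\Delta}{C_2}.$$

Since $(2m+2)\kappa\le1$ and $\rho_0\le2D$, (17) gives $\psi_0\le2c_1\tau=\tau/(5C_2)$. Since $\Delta\le\tau/24$, we have $k_{\max}\Delta\ge\tau/5$. Hence $\psi_{k_{\max}}\le0$, a contradiction. □

At low density, the first execution of Step 1 produces a point that satisfies (17). This gives the main result.

**Theorem 2.3** *Let $m>1$ and $L_l\ge6D$ for all $l$. Let $c=\frac16(c_1/C_1)^{4\Lambda}$. If*

$$D\le c\,\tau^{4\Lambda}\Big(\frac{|\Omega|}{q}\Big)^{1/d}, \tag{18}$$

*then Algorithm 2.1 stops with a $D$-packing, for every initial point and every admissible choice at Step 1. If $m=d$, this holds with $\Lambda=2$, and $c$ is then an absolute constant.*

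*Proof.* By (4) and (18),

$$(4q/V_0)^{1/d}\le6\,(q/\overline V)^{1/d}\le(c_1\tau/C_1)^{4\Lambda}\le1/(2C_0).$$

By (8), $4V_0\varepsilon\le q$. Theorem 2.1 therefore gives $f_0/V_0\le C_1(4q/V_0)^{1+\gamma}$. Raising this to the power $\kappa=\gamma/(1+\gamma)$, we obtain

$$(f_0/V_0)^\kappa\le C_1(4q/V_0)^\gamma\le c_1\tau .$$

This is (17), and Theorem 2.2 applies. □

A ball of diameter $D$ contains a cube of side $D/\sqrt d$, so no $D$-packing exists if $D>\sqrt d\,(|\Omega|/q)^{1/d}$. For fixed $d$, $m$ and $\tau$, the bound (18) is thus a constant fraction of the optimal diameter, whatever the number of balls.

## 3 Separable cubic modeling on subspaces

Any descent method that can meet the test (7) may be used at Step 1. We show that the separable trust-region scheme of [4, 11] does so once one vector is added to its subspace. In this section $\rho$ is fixed during each call, and $g=\nabla\varphi(x)$.

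### 3.1 The subspace and the model

Choose a block $H_i$ whose smallest eigenvalue is least. Let $v\in\mathbb R^{qd}$ be a corresponding unit eigenvector, extended by zeros on the other balls. Computing $v$ requires only $q$ eigenvalue problems of order $d$. It involves neither randomization nor a factorization of the full Hessian.

Fix an integer $n_0\ge2$ and a number $\bar\omega\ge0$. Let $S$ be any subspace of dimension at most $n_0$ that contains $g$ and $v$. For example, $S$ may be their span, or a Lanczos subspace enlarged by $v$. Let the columns of $U$ be an orthonormal basis of $S$ for which $U^T\nabla^2\varphi(x)U$ is diagonal. The model

$$M(y)=g^TUy+\frac12\,y^TU^T\nabla^2\varphi(x)Uy+\frac16\sum_j\omega_jy_j^3,\qquad|\omega_j|\le\bar\omega, \tag{19}$$

is separable. The coefficients $\omega_j$ may be zero, or may be the safeguarded secant estimates of [4].

### 3.2 A trust-region strategy and its complexity

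**Algorithm 3.1**

Step 1: **if** (7) holds at $x$, **stop**. Otherwise **build** the model (19) and **set** $\delta=1$.

Step 2: **minimize** $M(y)$ subject to $\|y\|_\infty\le\delta$, one coordinate at a time.

Step 3: **if** $\varphi(x+Uy)\le\varphi(x)+\frac12M(y)$, **update** $x\leftarrow x+Uy$ and go to Step 1. Otherwise **update** $\delta\leftarrow\delta/2$ and go to Step 2.

The analysis of this inner method is standard. Combined with Section 2, it bounds the cost of finding an exact solution of (1).

**Theorem 3.1** *Fix $d$, $m>1$, $n_0$ and $\bar\omega$. Assume that $L_l\ge6D$ for all $l$, that the initial centers lie in $\Omega$, and that $\varepsilon$ and $\Delta$ take their largest values in (8). Perform Step 1 of Algorithm 2.1 by Algorithm 3.1, started at $p^{k-1}/\rho_k$. Then the total number of inner iterations and function evaluations is bounded by a polynomial in $q$, $|\Omega|/D^d$ and $1/\tau$. If (17) or (18) holds, the output is a $D$-packing.*

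*Proof.* Initially $f_{\rho_0}\le q^2+qd$. By Lemma 2.5, $\rho^{2m+2}f_\rho$ never increases during the run. Hence $\varphi=O(q^2)$, and so $w_{il}^{m+1}=O(q^2)$, at all inner iterates.

Let $\beta=\min\{1,m-1\}$. Within distance $\sqrt{n_0}$ of an iterate, each of the $O(q^2)$ terms of $\varphi$ has a Hessian whose norm and $\beta$-Hölder constant are $O(q^2)$. So there is $\Gamma\ge1$, with $\Gamma=O(q^4)$, such that $\|\nabla^2\varphi(x)\|\le\Gamma$ and, for $\|y\|_\infty\le\delta\le1$,

$$\Big|\frac16\sum_j\omega_jy_j^3\Big|\le\Gamma\delta^{2+\beta},\qquad|\varphi(x+Uy)-\varphi(x)-M(y)|\le\Gamma\delta^{2+\beta}. \tag{20}$$

Put $\varepsilon'=\varepsilon/\sqrt{qd}$ and $\delta_*=(\varepsilon'/(8\Gamma))^{1/\beta}$. If (7) fails, then $\|g\|>\varepsilon'$ or $v^T\nabla^2\varphi(x)v<-\varepsilon'$. In the first case consider the feasible step $-\delta g/\|g\|$. In the second, consider $\pm\delta v$, with the sign that makes the linear term nonpositive. For $\delta\le\delta_*$, either step shows that

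$$\min_{\|y\|_\infty\le\delta}M(y)\le-\tfrac38\,\varepsilon'\delta^2 .$$

For these $\delta$ the error in (20) is at most $\varepsilon'\delta^2/8$, so Step 3 accepts. The accepted radius is therefore at least $\delta_*/2$. The minimum of $M$ is nonincreasing in $\delta$, so each accepted step decreases $\varphi$ by at least $3\varepsilon'\delta_*^2/64$.

Thus each call takes $O(q^2/(\varepsilon'\delta_*^2))$ steps, with $O(\log(1/\delta_*))$ evaluations per step. There are $O(q^2\tau^{1-m})$ calls, and $1/\varepsilon=O(\overline V\tau^{-m})$. This proves the polynomial bound. The last claim follows from Theorems 2.2 and 2.3. □

## 4 Examples

In this section $\Omega$ is a cube of side $L$.

**Lanczos subspaces alone do not suffice.** Let $X$ be the space of configurations whose centers all lie on the first axis. By (5), the gradient at a point of $X$ belongs to $X$. Differentiating along $X$, we see that the Hessian at such a point maps $X$ into $X$. Every Lanczos subspace started at the gradient is therefore contained in $X$.

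In exact arithmetic, a method that starts in $X$ and uses only these subspaces never leaves $X$, however $\rho$ is varied. It can find a $D$-packing only if $D\le L/q$. Adding the vector $v$ changes the order of the worst-case guarantee from at most $L/q$ to $L/q^{1/d}$.

**Inequality (14) needs both the curvature test and $m>1$.** Place $n$ balls symmetrically on the first axis with scaled spacing $a=\sqrt3/2$, so that consecutive overlaps equal $s=1/4$. Choose $L$ so that the end balls have wall violation $w=sa^{1/m}$. By (5), the gradient vanishes. Here $f_\rho\ge T/16$, while $T/V\to0$ as $n\to\infty$. So no bound $f_\rho/V\le C(T/V)^{1+\gamma}$ with $\gamma>0$ holds at all first-order stationary points.

Now let $m=1$, and read the zeroth powers in (6) as indicators of positivity. For each ball $i$ of this chain and each $l\ge2$, add a ball at $x_i+(-1)^i(1-\zeta)e_l$, with $\zeta>0$ small. Each new ball overlaps only ball $i$. It adds $O(\zeta)$ to the gradient and the loads, but it adds $2(1-\zeta)^2e_le_l^T$ to $H_i$. Hence, for any $\varepsilon$, the configuration satisfies (7) when $\zeta$ is small enough. Theorem 2.1 therefore does not extend to $m=1$.

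**The dependence on the dimension is sharp for Algorithm 2.1.** Let $m=d$ and $q=n^d$ with $n\ge9$. Consider centered cubic grids with $n$ balls per row and scaled spacing $a\in[1/\sqrt2,1]$. Only neighbors along the axes overlap, with $s=1-a^2\le a^2$. The gradient vanishes if the outer layers have violation $w=sa^{1/m}$, which is less than $a$. This condition reads

$$(n-1)a+1-2(1-a^2)a^{1/m}=L/\rho .$$

The left-hand side equals $n$ at $a=1$ and is less than $n/\sqrt2$ at $a=1/\sqrt2$. So a solution exists for each $\rho\in[L/n,\sqrt2L/n]$. Every ball has a neighbor along each axis, and so

$$H_i\succeq(2ms^{m-1}a^2-2ds^m)I\succeq0 .$$

Moreover, on centered grids $f_\rho$ is a convex function of $a\ge1/\sqrt2$, so the stationary grid minimizes $f_\rho$ among them.

Let $\tau\le2/5$ and $L/n<D\le\sqrt2L/((1+\tau)n)$. The stationary grids for $\rho_0,\rho_1,\dots$ then form an admissible run of Algorithm 2.1. This run fails, because $nD>L$. Since $L/n=(|\Omega|/q)^{1/d}$, the bound (18), for $m=d$, $\Lambda=2$ and fixed $\tau\le2/5$, is best possible up to a factor independent of $q$ and $d$.

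## 5 Final remarks

We have shown that, for overlap penalties with power greater than two, negative curvature of single balls and slow continuation in the diameter produce exact packings at positive density from every starting point. For this problem, the local curvature test used by subspace trust-region methods thus yields a global result. For fixed dimension and power, its cost is polynomial.

The results have three limitations. The constants are far too small to explain the high densities reached in practice. The quadratic penalty used in the experiments of [4] is not covered, and Section 4 shows that our argument would need a stronger test there. Finally, we do not claim that every local minimizer of $f_\rho$ is global for a fixed $\rho$. Without continuation, Theorem 2.1 shows only that the penalty per ball at such points tends to zero with the density.

## References

[1] F. Aurenhammer, F. Hoffmann, and B. Aronov [1998], *Minkowski-type theorems and least-squares clustering*, Algorithmica, 20, pp. 61–76.

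[2] E. G. Birgin, J. M. Martínez, and D. P. Ronconi [2005], *Optimizing the packing of cylinders into a rectangular container: a nonlinear approach*, European Journal of Operational Research, 160, pp. 19–33.

[3] K. Böröczky [1964], *Über stabile Kreis- und Kugelsysteme*, Ann. Univ. Sci. Budapest. Eötvös Sect. Math., 7, pp. 79–82.

[4] C. P. Brás, J. M. Martínez, and M. Raydan [2020], *Large-scale unconstrained optimization using separable cubic modeling and matrix-free subspace minimization*, Computational Optimization and Applications, 75, pp. 169–205.

[5] P. Charbonneau, E. I. Corwin, G. Parisi, and F. Zamponi [2012], *Universal microstructure and mechanical stability of jammed packings*, Physical Review Letters, 109, 205501.

[6] T. M. Cover and J. A. Thomas [2006], *Elements of Information Theory*, 2nd Edition, Wiley, Hoboken.

[7] R. C. Dennis and E. I. Corwin [2022], *Dionysian hard sphere packings are mechanically stable at vanishingly low densities*, Physical Review Letters, 128, 018002.

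[8] M. Kahle [2012], *Sparse locally-jammed disk packings*, Annals of Combinatorics, 16, pp. 773–780.

[9] R. Kannan, L. Lovász, and M. Simonovits [1995], *Isoperimetric problems for convex bodies and a localization lemma*, Discrete and Computational Geometry, 13, pp. 541–559.

[10] A. Manacorda and F. Zamponi [2022], *Gradient descent dynamics and the jamming transition in infinite dimensions*, arXiv:2201.01161.

[11] J. M. Martínez and M. Raydan [2015], *Separable cubic modeling and a trust-region strategy for unconstrained minimization with impact in global optimization*, Journal of Global Optimization, 63, pp. 319–342.

[12] L. Martínez, R. Andrade, E. G. Birgin, and J. M. Martínez [2009], *PACKMOL: a package for building initial configurations for molecular dynamics simulations*, Journal of Computational Chemistry, 30, pp. 2157–2164.

[13] D. Serre [2018], *Divergence-free positive symmetric tensors and fluid dynamics*, Annales de l'Institut Henri Poincaré C, 35, pp. 1209–1234.

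[14] D. Serre [2021], *Hard spheres dynamics: weak vs strong collisions*, Archive for Rational Mechanics and Analysis, 240, pp. 243–264.

[15] S. Torquato and Y. Jiao [2010], *Robust algorithm to generate a diverse class of dense disordered and ordered sphere packings via linear programming*, Physical Review E, 82, 061302.

[16] C. Uhler and S. J. Wright [2013], *Packing ellipsoids with overlap*, SIAM Review, 55, pp. 671–706.

[17] M. Wyart, L. E. Silbert, S. R. Nagel, and T. A. Witten [2005], *Effects of compression on the vibrational modes of marginally jammed solids*, Physical Review E, 72, 051306.
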